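# THE EXACT RANGE OF CONSTANTS FOR GENERALIZED SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study generalized set-valued mixed variational inequalities in a real Hilbert space. The data are Lipschitz continuous, the two leading mappings are convex-valued and strongly monotone in a relaxed sense, and the resolvents depend Lipschitz continuously on the unknown. We give an explicit inequality between the constants in these assumptions under which a solution exists and a relaxed resolvent algorithm converges linearly. In dimension at least two, this inequality is also necessary for all problems with the given constants to be solvable. In dimension at least four, if general maximal monotone operators are admitted, our rate is the best that the algorithm can guarantee with constant parameters. These results correct and extend a theorem of Zhao, Liu and Kang.

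2020 Mathematics Subject Classification: 49J40, 47J22, 47H04.

Key words and phrases: set-valued mixed variational inequality, resolvent operator, relaxed strong monotonicity, sharp solvability condition.

## 1. Introduction

Many equilibrium problems lead to variational inequalities in which the operator is set-valued and the constraints depend on the unknown. Their solvability is usually proved by combining a resolvent with Nadler's iteration [7], under a smallness condition on several constants (see [9], [17] and the references therein). Zhao, Liu and Kang [17, Theorem 3.1] obtained such a theorem for a problem with three set-valued mappings, an inner mapping $g$ and a state-dependent convex term. Their condition is restrictive, and it omits the constant that measures the state dependence. Their monotonicity assumption also forces the leading term to be single-valued, a phenomenon pointed out by Liu and Li [6].

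Better results are known for special cases. Consider a single-valued quasi-variational inequality whose operator has monotonicity constant $c$ and Lipschitz constant $L$, and whose projections vary with Lipschitz constant $\mu$. Nesterov and Scrimali [8] proved solvability for $\mu<c/L$. Wachsmuth [15], [16] treated moving sets and translated monotone operators, and reached $\mu<2\sqrt{cL}/(c+L)$ for gradients. Single-valued problems with an inner mapping were studied by Pang and Yao [10], and recently by Smith and Jalilzadeh [14] under assumptions on the projection residual. For set-valued mappings there is the relaxed monotonicity of Donchev [3], [4]. Beyn and Rieger [2] and Rieger and Weth [11] solved unconstrained inclusions of this type by an iteration that requires $L<2c$.

In this paper we determine exactly which constants guarantee solvability of the full problem of [17] in dimension at least two (Theorems 3.2 and 4.1). Both the leading term and $g$ may be convex-valued and only relaxed strongly monotone. The criterion says that a sum of two angles stays below $\pi/2$. Throughout this range, an algorithm with one resolvent evaluation per step converges linearly, and Theorem 4.2 identifies its best worst-case rate for general maximal monotone operators in dimension at least four. The bounds of [8] and [15] appear as limiting cases. To our knowledge, the exact range was not known even for single-valued data. The ideas of adding operator angles and of testing sharpness in the plane are taken from Gustafson [5] and from Ryu, Hannah and Yin [12].

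## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space. All set-valued mappings other than monotone operators have nonempty values, which may be unbounded. Let $G,M,S,T:H\to2^H$ and $N:H\times H\times H\to H$. For each $x\in H$, let $A_x$ be a maximal monotone operator on $H$, with resolvents $J^x_\tau=(I+\tau A_x)^{-1}$, $\tau>0$. We consider the following problem:

Find $x\in H$, $y\in Gx$, $u\in Mx$, $w\in Sx$ and $z\in Tx$ such that
$$0\in N(u,w,z)+A_x(y).\tag{2.1}$$

Suppose that $G=g$ is single-valued and $A_x=\partial\phi(\cdot,x)$, with $\phi(\cdot,x)$ proper, convex and lower semicontinuous. Then (2.1) is the problem of [17]:
$$\langle N(u,w,z),y'-g(x)\rangle\ge\phi(g(x),x)-\phi(y',x),\qquad y'\in H.\tag{2.2}$$
If $\phi$ does not depend on $x$ and $N$ does not depend on $z$, we obtain the problem of [9]. If $g=I$ and $A_x$ is the normal cone of a closed convex set $K(x)$, we obtain a quasi-variational inequality.

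As in [17, Lemma 2.1], for any $\tau>0$ the inclusion (2.1) is equivalent to $y=J_\tau^x(y-\tau N(u,w,z))$. We write
$$F(x,w,z)=\{N(u,w,z):u\in Mx\}.$$

DEFINITION 2.1. A mapping $B:H\to2^H$ is said to be

(i) *$L$-Lipschitz* if $D(Bx,Bx')\le L\|x-x'\|$ for all $x,x'$, where $D$ is the Hausdorff distance;

(ii) *relaxed $c$-strongly monotone* if for all $x,x'\in H$ and $v\in Bx$ there exists $v'\in Bx'$ with $\langle v'-v,x'-x\rangle\ge c\|x'-x\|^2$.

Property (ii) says that $-B$ is relaxed one-sided Lipschitz with constant $-c$ in the sense of [3]. For example, the pointwise convex hull of finitely many $c$-strongly monotone $L$-Lipschitz mappings has both properties.

Fix constants $0<r\le s$, $0<c\le L$, $\beta,\gamma,h,d,\mu\ge0$ and $\rho>0$, and put $\kappa=\beta h+\gamma d$. Our assumptions are as follows.

(A1) $G$ has closed convex values, and is $s$-Lipschitz and relaxed $r$-strongly monotone.

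(A2) For all $w,z$, the mapping $F(\cdot,w,z)$ has closed convex values, and is $L$-Lipschitz and relaxed $c$-strongly monotone.

(A3) $S$ and $T$ have closed values and are $h$-Lipschitz and $d$-Lipschitz, respectively. The mapping $N$ is $\beta$-Lipschitz in its second argument and $\gamma$-Lipschitz in its third.

(A4) $\|J^x_\rho\zeta-J^{x'}_\rho\zeta\|\le\mu\|x-x'\|$ for all $x,x',\zeta\in H$.

By (A3),
$$D(F(x,w,z),F(x,w',z'))\le\beta\|w-w'\|+\gamma\|z-z'\|.\tag{2.3}$$

DEFINITION 2.2. For $e\ge0$ define two angles in $[0,\pi/2]$ by
$$\omega(r,s;e)=\arccos\frac rs+\arcsin\frac{\min\{e,r\}}s,\qquad
\tilde\omega(r,s;e)=\arcsin\frac{s-r+2\min\{e,r\}}{s+r}.$$
Let $E=\{(e_1,e_2):e_1,e_2\ge0,\ e_1^2+e_2^2\le\mu^2\}$. On $E$ put
$$\omega_1=\omega(r,s;e_1),\qquad\omega_2=\omega(c,L;\kappa+e_2/\rho),$$
and set
$$\Omega=\max_E(\omega_1+\omega_2),\qquad\theta_*=\max_E(\sin^2\omega_1+\sin^2\omega_2)^{1/2}.\tag{2.4}$$

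Since $\omega_1,\omega_2\in[0,\pi/2]$, we have $\Omega<\pi/2$ if and only if $\theta_*<1$.

We shall use the following form of the minimax theorem [13]. Let $X,Y$ be convex sets with $X$ compact, and let $f$ be continuous and convex in $x\in X$, and continuous and concave in $y\in Y$. Then $\min_X\sup_Yf=\sup_Y\min_Xf$.

The first lemma shows that, for convex values, one element satisfies both requirements of Definition 2.1.

LEMMA 2.1. *Let $B$ have closed convex values and be $L$-Lipschitz and relaxed $c$-strongly monotone, where $0<c\le L$. For all $x,x'\in H$ and $v\in Bx$ there exists $v'\in Bx'$ such that*
$$\|v'-v\|\le L\|x'-x\|\quad\text{and}\quad\langle v'-v,x'-x\rangle\ge c\|x'-x\|^2.$$
*Consequently, $I-\nu B$ is $\sqrt{1-2\nu c+\nu^2L^2}$-Lipschitz for every $\nu\ge0$.*

PROOF. We may assume $\delta=\|x'-x\|>0$. Put
$$\xi=(x'-x)/\delta,\qquad K=(Bx'-v)/\delta,\qquad C=\{k:\|k\|\le L,\ \langle k,\xi\rangle\ge c\}.$$
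We must show that $K\cap C\ne\emptyset$. The set $K$ is closed and convex, and $C$ is nonempty, convex and weakly compact. If they are disjoint, there is a unit vector $\zeta$ with
$$\sup_{k\in K}\langle k,\zeta\rangle<\min_{k\in C}\langle k,\zeta\rangle.\tag{2.5}$$

For $t\ge0$, relaxed monotonicity gives $v_t\in B(x+t\delta\zeta)$ with $\langle v_t-v,\zeta\rangle\ge ct\delta$. Since $\xi$ and $\zeta$ are unit vectors,
$$\operatorname{dist}(v_t,Bx')\le L\delta\|t\zeta-\xi\|=L\delta\|\zeta-t\xi\|.$$
Hence
$$\sup_{k\in K}\langle k,\zeta\rangle\ge ct-L\|\zeta-t\xi\|=\min_{\|k\|\le L}\{\langle k,\zeta\rangle+t(c-\langle k,\xi\rangle)\}.$$
By the minimax theorem, applied with the weak topology on the ball, the supremum of the right side over $t\ge0$ is $\min_{k\in C}\langle k,\zeta\rangle$. This contradicts (2.5).

The last assertion follows by expanding $\|x'-x-\nu(v'-v)\|^2$. $\square$

LEMMA 2.2. *Assume (A4), and let $p^*\in A_x(p)$ and $q^*\in A_{x'}(q)$. Then there exists $e\in H$ with $\|e\|\le\mu\|x-x'\|$ and*
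$$\langle p-q-e,\ p^*-q^*+e/\rho\rangle\ge0.$$

PROOF. Put $\zeta=q+\rho q^*$, so that $J^{x'}_\rho\zeta=q$, and let $e=J^x_\rho\zeta-q$. The bound on $e$ is (A4). Since $q^*-e/\rho\in A_x(q+e)$, the monotonicity of $A_x$ gives the inequality. $\square$

The next lemma replaces the triangle inequality used in [17].

LEMMA 2.3. *Let $\xi,a,b,e\in H$ and $\lambda,\lambda'\ge0$ satisfy $\langle\xi-a-\lambda e,\ \xi-b-\lambda'e\rangle\le0$. Then there exist $e_1,e_2\ge0$ with $e_1^2+e_2^2\le\|e\|^2$ and*
$$\|\xi\|^2\le(\|a\|+\lambda e_1)^2+(\|b\|+\lambda'e_2)^2.$$

PROOF. Put $P=a+\lambda e$ and $Q=b+\lambda'e$. The hypothesis means that $\|\xi-\frac12(P+Q)\|\le\frac12\|P-Q\|$. Choose unit vectors $n_\pm$ with $\langle P\pm Q,n_\pm\rangle=\|P\pm Q\|$, and let
$$\zeta_1=\tfrac12(n_++n_-),\qquad\zeta_2=\tfrac12(n_+-n_-).$$
Then $\zeta_1\perp\zeta_2$ and $\|\zeta_1\|^2+\|\zeta_2\|^2=1$. Put $e_j=|\langle e,\zeta_j\rangle|/\|\zeta_j\|$, with $e_j=0$ if $\zeta_j=0$. Bessel's inequality gives $e_1^2+e_2^2\le\|e\|^2$. Moreover,
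$$\begin{aligned}\|\xi\|&\le\tfrac12(\|P+Q\|+\|P-Q\|)=\langle P,\zeta_1\rangle+\langle Q,\zeta_2\rangle\\
&\le\|\zeta_1\|(\|a\|+\lambda e_1)+\|\zeta_2\|(\|b\|+\lambda'e_2).\end{aligned}$$
The Cauchy–Schwarz inequality in $\mathbb R^2$ finishes the proof. $\square$

LEMMA 2.4. *Let $k(\lambda)=\sqrt{1-2\lambda r+\lambda^2s^2}$ and $e\ge0$. Then*
$$\min_{\lambda\ge0}\{k(\lambda)+\lambda e\}=\sin\omega(r,s;e),$$
*and the minimum is attained in $[0,r/s^2]$. If $e<r$, the only minimizer is $\lambda=\cos\omega(r,s;e)/\sqrt{s^2-e^2}>0$.*

PROOF. Let $\alpha_0=\arccos(r/s)$, $\delta=\arcsin(\min\{e,r\}/s)$ and $\omega=\alpha_0+\delta$. Taking imaginary parts, we get
$$k(\lambda)=|\exp(i\omega)-\lambda s\exp(i\delta)|\ge\sin\omega-\lambda s\sin\delta\ge\sin\omega-\lambda e.$$
If $e\ge r$, equality holds at $\lambda=0$. If $e<r$, equality requires the real part to vanish, that is,
$$\lambda=\frac{\cos\omega}{s\cos\delta}=\frac{\cos\alpha_0-\sin\alpha_0\tan\delta}{s}\in(0,r/s^2].$$
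For this $\lambda$ the imaginary part equals $\sin\alpha_0/\cos\delta\ge0$, so equality does hold. $\square$

Call $b\in C$ an *$\varepsilon$-nearest point of $C$ to $a$* if $\|b-a\|\le(1+\varepsilon)\operatorname{dist}(a,C)$. Such a point exists whenever $C$ is nonempty and closed and $\varepsilon>0$.

ALGORITHM 2.1. Fix $\lambda,\nu>0$ and a summable sequence $\varepsilon_n>0$, and put $\tau=\nu/\lambda$. Take $x_0\in H$, $y_0\in Gx_0$, $w_0\in Sx_0$, $z_0\in Tx_0$ and $v_0\in F(x_0,w_0,z_0)$. For $n\ge0$ compute
$$p_n=J^{x_n}_\tau(y_n-\tau v_n),\qquad p_n^*=\frac{y_n-p_n}{\tau}-v_n,\qquad x_{n+1}=x_n-\lambda(y_n-p_n).\tag{2.6}$$
Then choose $\varepsilon_n$-nearest points
$$\begin{aligned}&w_{n+1}\text{ of }Sx_{n+1}\text{ to }w_n,&\quad&z_{n+1}\text{ of }Tx_{n+1}\text{ to }z_n,\\
&y_{n+1}\text{ of }Gx_{n+1}\text{ to }p_n,&&v_{n+1}\text{ of }F(x_{n+1},w_{n+1},z_{n+1})\text{ to }-p_n^*.\end{aligned}$$

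REMARK 2.1. For $\lambda=1$ and $\nu=\rho$, the update of $x_n$ is that of [17, Algorithm 2.1]. For single-valued data and projections, the relaxed step is the one studied in [14]. The points $y_{n+1}$ and $v_{n+1}$ are chosen near the output of the resolvent, rather than near $y_n$ and $v_n$. The index $\tau$ need not equal the index $\rho$ in (A4).

## 3. Convergence results

We first prove an estimate that needs no convexity, and then optimize its parameters.

THEOREM 3.1. *Assume (A3) and (A4), and let $G$ and $F$ have closed values. Let $\lambda,\nu>0$. Suppose that $I-\lambda G$ is $k_1$-Lipschitz, that $I-\nu F(\cdot,w,z)$ is $k_2$-Lipschitz for all $w,z$, and that*
$$\theta:=\max_E\Big[(k_1+\lambda e_1)^2+\big(k_2+\nu(\kappa+e_2/\rho)\big)^2\Big]^{1/2}<1.\tag{3.1}$$
*Then (2.1) has a solution $(x,y,u,w,z)$ such that the sequences $x_n,y_n,w_n,z_n,v_n$ of Algorithm 2.1 converge to $x,y,w,z,N(u,w,z)$, respectively, with errors $O(\theta^n)$. With $\Pi=\prod_n(1+\varepsilon_n)^2$,*
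$$\|x_n-x\|\le\frac{\Pi\,\theta^n}{1-\theta}\|x_1-x_0\|.\tag{3.2}$$
*If $G,F,S,T$ are single-valued, then $x$ is unique.*

PROOF. Put $a_n=x_n-\lambda y_n$, $b_n=x_n-\nu v_n$ and $\delta_n=\|x_{n+1}-x_n\|$. By (2.6),
$$p_n^*\in A_{x_n}(p_n),\qquad\lambda p_n=x_{n+1}-a_n,\qquad\nu p_n^*=b_n-x_{n+1}.\tag{3.3}$$
From (A3) we have
$$\|w_{n+1}-w_n\|\le(1+\varepsilon_n)h\delta_n,\qquad\|z_{n+1}-z_n\|\le(1+\varepsilon_n)d\delta_n.\tag{3.4}$$

By (3.3), $a_{n+1}-a_n=\lambda(p_n-y_{n+1})$. Since $a_n\in x_n-\lambda Gx_n$, the choice of $y_{n+1}$ gives
$$\|a_{n+1}-a_n\|\le(1+\varepsilon_n)\operatorname{dist}(a_n,\ x_{n+1}-\lambda Gx_{n+1})\le(1+\varepsilon_n)k_1\delta_n.\tag{3.5}$$
In the same way, $b_{n+1}-b_n=-\nu(v_{n+1}+p_n^*)$. Using (2.3) and (3.4), we obtain
$$\begin{aligned}\|b_{n+1}-b_n\|&\le(1+\varepsilon_n)\operatorname{dist}\big(b_n,\ x_{n+1}-\nu F(x_{n+1},w_{n+1},z_{n+1})\big)\\&\le(1+\varepsilon_n)^2(k_2+\nu\kappa)\delta_n.\end{aligned}\tag{3.6}$$

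Apply Lemma 2.2 to $(p_{n+1},p_{n+1}^*)$ and $(p_n,p_n^*)$, multiply by $\lambda\nu$, and use (3.3). With $\xi=x_{n+2}-x_{n+1}$, we find $e\in H$ such that $\|e\|\le\mu\delta_n$ and
$$\Big\langle\xi-(a_{n+1}-a_n)-\lambda e,\ \ \xi-(b_{n+1}-b_n)-\frac\nu\rho e\Big\rangle\le0.$$
Lemma 2.3, (3.5) and (3.6) now yield
$$\delta_{n+1}\le(1+\varepsilon_n)^2\theta\,\delta_n.$$
Thus $\delta_n\le\Pi\theta^n\delta_0$, so $x_n$ converges to some $x$ and (3.2) holds. By (3.4)–(3.6), the sequences $w_n,z_n,a_n,b_n$ converge with errors $O(\theta^n)$, and hence so do $y_n$ and $v_n$. Let $w,z,y,v$ be the limits of $w_n,z_n,y_n,v_n$.

The mapping $G$ is $(1+k_1)/\lambda$-Lipschitz. Similarly, by (2.3), $F$ is jointly Lipschitz. As all values are closed, it follows that $y\in Gx$, $w\in Sx$, $z\in Tx$ and $v\in F(x,w,z)$. Hence $v=N(u,w,z)$ for some $u\in Mx$.

By (3.3), $p_n\to y$, $p_n^*\to-v$ and $p_n=J^{x_n}_\rho(p_n+\rho p_n^*)$. Resolvents are nonexpansive, so (A4) permits passage to the limit. We get $y=J^x_\rho(y-\rho v)$, which is (2.1).

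Finally, let the data be single-valued, and let $x,x'$ be two solutions with corresponding $y,v$ and $y',v'$. Apply Lemmas 2.2 and 2.3 as above to the pairs $(y,-v)$ and $(y',-v')$, with $\xi=x-x'$, $a=\xi-\lambda(y-y')$ and $b=\xi-\nu(v-v')$. This gives $\|x-x'\|\le\theta\|x-x'\|$, so $x=x'$. $\square$

Our main result is the following.

THEOREM 3.2. *Assume (A1)–(A4) and*
$$\Omega=\max_{(e_1,e_2)\in E}\big[\omega(r,s;e_1)+\omega(c,L;\kappa+e_2/\rho)\big]<\frac\pi2.\tag{3.7}$$
*Let $(e_1,e_2)$ attain the maximum defining $\theta_*$ in (2.4), let $\omega_1,\omega_2$ be the corresponding angles, and put*
$$\lambda=\frac{\cos\omega_1}{\sqrt{s^2-e_1^2}},\qquad\nu=\frac{\cos\omega_2}{\sqrt{L^2-(\kappa+e_2/\rho)^2}}.\tag{3.8}$$
*Then (2.1) has a solution, and all conclusions of Theorem 3.1 hold with $\theta=\theta_*<1$.*

*If $G$ is single-valued and is the gradient of a convex function, the same is true with $\omega(r,s;\cdot)$ replaced by $\tilde\omega(r,s;\cdot)$ in (2.4) and (3.7), and with $\lambda=2/(r+s)$. If every $F(\cdot,w,z)$ is such a gradient, the analogous replacement may be made for $\omega(c,L;\cdot)$, with $\nu=2/(c+L)$.*

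PROOF. By Lemma 2.1, the Lipschitz assumptions of Theorem 3.1 hold for all $\lambda,\nu>0$ with
$$k_1(\lambda)=\sqrt{1-2\lambda r+\lambda^2s^2},\qquad k_2(\nu)=\sqrt{1-2\nu c+\nu^2L^2}.$$
These functions are convex and nonnegative. Consider
$$f(\lambda,\nu;t_1,t_2)=\big(k_1(\lambda)+\lambda\sqrt{t_1}\big)^2+\big(k_2(\nu)+\nu\kappa+\nu\sqrt{t_2}/\rho\big)^2$$
for $(\lambda,\nu)\in[0,r/s^2]\times[0,c/L^2]$ and $t_1,t_2\ge0$ with $t_1+t_2\le\mu^2$. It is continuous and convex in $(\lambda,\nu)$. Expanding the squares shows that it is concave in $(t_1,t_2)$. The minimax theorem and Lemma 2.4 give
$$\min_{\lambda,\nu}\max_{t_1,t_2}f=\max_{t_1,t_2}\min_{\lambda,\nu}f=\theta_*^2<1.$$

Let $(\lambda,\nu)$ attain the minimum on the left. Together with $(e_1^2,e_2^2)$ it forms a saddle point. Hence $\lambda$ minimizes $k_1(\lambda)+\lambda e_1$, and $\nu$ minimizes $k_2(\nu)+\nu(\kappa+e_2/\rho)$. Condition (3.7) implies $e_1<r$ and $\kappa+e_2/\rho<c$. By Lemma 2.4, $\lambda$ and $\nu$ are positive and are given by (3.8). For these values the number $\theta$ in (3.1) equals $\theta_*$, and Theorem 3.1 applies.

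Now let $G=g$ be the gradient of a convex function. By the Baillon–Haddad theorem [1, Theorem 18.15], applied to $g-rI$, the mapping $g-\frac{r+s}2I$ is $\frac{s-r}2$-Lipschitz. We may therefore take $k_1(\lambda)=1-\lambda r$ on the interval $[0,2/(r+s)]$. On this interval the minimum of $k_1(\lambda)+\lambda e$ is $\sin\tilde\omega(r,s;e)$, and for $e<r$ it is attained only at $2/(r+s)$. The rest of the argument is unchanged. The mapping $F$ is treated in the same way. $\square$

COROLLARY 3.1. *Let $g,M,S,T,N,\phi$ satisfy the monotonicity and Lipschitz hypotheses of [17, Theorem 3.1]. That is:*

- *$g$ is $r$-strongly monotone and $s$-Lipschitz;*
- *$M$ is $q$-Lipschitz with closed values, and $N$ is $\alpha$-Lipschitz in its first argument;*
- *$\langle N(u,w,z)-N(u',w,z),x-x'\rangle\ge c\|x-x'\|^2$ for all $u\in Mx$, $u'\in Mx'$ and $w,z\in H$;*
- *(A3) and (A4) hold with $A_x=\partial\phi(\cdot,x)$.*

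*Put $L=\alpha q$ and assume (3.7). Then (2.2) has a solution $(x,u,w,z)$. In Algorithm 2.1 with the parameters (3.8), one can take $v_n=N(u_n,w_n,z_n)$, $u_n\in Mx_n$, so that $(x_n,u_n,w_n,z_n)$ converges to a solution with error $O(\theta_*^n)$.*

PROOF. We first check that $F$ is single-valued (cf. [6]). Let $u,u'\in Mx$ and $\zeta=N(u,w,z)-N(u',w,z)$. Choose $u_t\in M(x+t\zeta)$ with $u_t\to u'$ as $t\downarrow0$. Monotonicity gives $\langle N(u_t,w,z)-N(u,w,z),\zeta\rangle\ge0$, and in the limit $-\|\zeta\|^2\ge0$. So $\zeta=0$.

Thus (A1) and (A2) hold, and every $u_n\in Mx_n$ produces the same $v_n$. Take for $u_{n+1}$ an $\varepsilon_n$-nearest point of $Mx_{n+1}$ to $u_n$. Then $\|u_{n+1}-u_n\|\le(1+\varepsilon_n)q\|x_{n+1}-x_n\|$, and the assertion follows from Theorem 3.2. $\square$

REMARK 3.1. Condition (3.7) can be solved for $\mu$. Put $r'=\sqrt{s^2-r^2}$ and $c'=\sqrt{L^2-c^2}$. For $\vartheta\in[0,\pi/2]$, we have $\vartheta\le\omega(r,s;e)$ if and only if $r\sin\vartheta-r'\cos\vartheta\le e$. Also, $\Omega\ge\pi/2$ if and only if $\vartheta\le\omega_1$ and $\pi/2-\vartheta\le\omega_2$ for some such $\vartheta$ and some point of $E$. Hence (3.7) is equivalent to
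$$\mu^2<\min_{0\le\vartheta\le\pi/2}\Big[(r\sin\vartheta-r'\cos\vartheta)_+^2+\rho^2(c\cos\vartheta-c'\sin\vartheta-\kappa)_+^2\Big].$$
For $\mu=0$ it reduces to
$$s\kappa<rc-\sqrt{(s^2-r^2)(L^2-c^2)}.\tag{3.9}$$

REMARK 3.2. Suppose that (A4) holds for every $\rho>0$ with the same $\mu$, as happens for normal cones and for $A_x=A(\cdot-m(x))$ with $m$ $\mu$-Lipschitz. Taking $\rho$ large, we see that
$$\omega(r,s;\mu)+\omega(c,L;\kappa)<\pi/2\tag{3.10}$$
is sufficient for solvability. For $G=I$ and $\kappa=0$, this is the condition $\mu<c/L$ of [8]. Its gradient version is the condition $\mu<2\sqrt{cL}/(c+L)$ of [15].

REMARK 3.3. Conditions (3.2)–(3.5) of [17] serve to ensure $2k_1(1)+k_2(\rho)+\rho\kappa<1$. The term containing $\mu$ is lost between (3.7) and (3.12) of that paper, and the theorem fails as printed. Indeed, let $H=\mathbb R$, $g=M=I$, $S=T=0$ and $N(u,w,z)=u$, and let $\phi(\cdot,x)$ be the indicator function of $\{x+1\}$. The hypotheses of [17] hold with $r=s=c=\alpha=q=\mu=\rho=1$ and $\beta=\gamma=h=d=1/2$, but a solution would satisfy $x=x+1$.

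The corrected condition is
$$2k_1(1)+k_2(\rho)+\rho\kappa+\mu<1.$$
For $\lambda=1$ and $\nu=\rho$, the number in (3.1) satisfies
$$\theta_*\le\theta\le\sqrt{k_1(1)^2+(k_2(\rho)+\rho\kappa)^2}+\mu,$$
where the first inequality comes from Lemma 2.4. So the corrected condition implies (3.7). The converse is false. For $r=c=1$, $s=L=5/4$ and $\mu=0$, we have $2k_1(1)=3/2$, whereas (3.9) admits every $\kappa<7/20$.

## 4. Sharpness results

We now show that (3.7) cannot be replaced by any weaker condition on the constants.

THEOREM 4.1. *Let $\dim H\ge2$ and $\Omega\ge\pi/2$. Then there is a problem (2.2), with single-valued affine $g,M,S,T$ and linear $N$, that satisfies (A1)–(A4) and has no solution. Consequently, every problem satisfying (A1)–(A4) with given constants is solvable if and only if (3.7) holds. The same is true for the gradient classes of Theorem 3.2, with $\tilde\omega$ in place of the corresponding $\omega$.*

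PROOF. First let $H=\mathbb R^2=\mathbb C$. Choose $(e_1,e_2)\in E$ and angles $\vartheta_j\in[0,\omega_j]$ with $\vartheta_1+\vartheta_2=\pi/2$. Let $\ell=\mathbb R\exp(i\vartheta_1)$, so that $\ell^\perp=\mathbb R\exp(-i\vartheta_2)$. Let $P$ and $Q$ be the orthogonal projections onto $\ell$ and $\ell^\perp$.

There is a real linear map $B_1$ that is $r$-strongly monotone and $s$-Lipschitz and satisfies $|QB_1(1)|\le e_1$. Indeed, with $\alpha_0=\arccos(r/s)$, multiplication by $s\exp(i\min\{\vartheta_1,\alpha_0\})$ gives
$$|QB_1(1)|=s\sin\big((\vartheta_1-\alpha_0)_+\big)\le e_1.$$

In the gradient case we choose $B_1$ differently. The disc with diameter $[r,s]$ lies at distance $\frac12((s+r)\sin\vartheta_1-(s-r))_+\le e_1$ from $\ell$. Take a point $\eta$ of the disc nearest to $\ell$, and put
$$B_1x=\tfrac{r+s}2x+\big(\eta-\tfrac{r+s}2\big)\bar x.$$
This map is symmetric, its eigenvalues lie in $[r,s]$, and $B_1(1)=\eta$.

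The same construction, reflected in the real axis, gives a $c$-strongly monotone $L$-Lipschitz linear map $B_2$ with $|PB_2(1)|\le\kappa+e_2/\rho$. Choose $\sigma\in\ell$ with $|\sigma|\le1$ and $|PB_2(1)+\kappa\sigma|\le e_2/\rho$. Define
$$m_0=QB_1(1)+\rho\big(PB_2(1)+\kappa\sigma\big),\qquad m(x)=(\operatorname{Re}x)\,m_0.$$
Then $|m_0|^2\le e_1^2+e_2^2\le\mu^2$. The real linear map
$$\Lambda x=Q\big(B_1x-m(x)\big)+P\big(B_2x+\kappa(\operatorname{Re}x)\sigma-m(x)/\rho\big)$$
vanishes at $x=1$. Hence some $b\in\mathbb C$ is not in its range.

For any $\alpha>0$, set
$$g(x)=B_1x-b,\qquad Mx=(B_2x-b)/\alpha,\qquad Sx=h(\operatorname{Re}x)\sigma,\qquad Tx=d(\operatorname{Re}x)\sigma,$$
$$N(u,w,z)=\alpha u+\beta w+\gamma z,\qquad\phi(y,x)=\iota_\ell(y-m(x))-\langle m(x),y\rangle/\rho,$$
where $\iota_\ell$ is the indicator function of $\ell$. Assumptions (A1)–(A3) hold. The operator $A_x=\partial\phi(\cdot,x)$ has domain $m(x)+\ell$, on which its value is $\ell^\perp-m(x)/\rho$. Therefore $J^x_\rho\zeta=m(x)+P\zeta$, and (A4) holds.

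A solution would satisfy
$$Q(g(x)-m(x))=0,\qquad P\big(N(Mx,Sx,Tx)-m(x)/\rho\big)=0.$$
Adding these equations gives $\Lambda x=b$, which is impossible.

In general write $H=\mathbb C\oplus H_0$. Extend $B_1$ and $B_2$ by $rI$ and $cI$ on $H_0$, and let $S,T,\phi$ depend only on the components in $\mathbb C$. The assumptions persist, and there is still no solution. The equivalence now follows from Theorem 3.2. $\square$

REMARK 4.1. With $q=L/\alpha$, this example satisfies the monotonicity and Lipschitz hypotheses of Corollary 3.1. So (3.7) is exact in the original setting of [17] as well. If (3.10) fails, we may take $(e_1,e_2)=(\mu,0)$. Then $m_0\in\ell^\perp$, and $A_x$ is the normal cone of a moving line. Hence (3.10) is exact for problems governed by normal cones.

THEOREM 4.2. *Let $\dim H\ge4$ and assume (3.7). For any $\lambda,\nu>0$ there is a problem (2.1), with single-valued linear $G,M,S,T,N$ and maximal monotone $A_x$, that satisfies (A1)–(A4), has the unique solution $x=0$, and for which Algorithm 2.1 gives*
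$$\|x_n\|\ge\theta_*^n\|x_0\|,\qquad n\ge0,$$
*for some $x_0\ne0$. Thus no constant parameters guarantee a better linear rate on this class than (3.8).*

PROOF. We may assume $\theta_*>0$. By the extension used above, with $A_x$ acting as zero on the complement, it suffices to take for $H$ the quaternions. Left multiplication by a quaternion $\eta$ satisfies $|\eta x|=|\eta||x|$ and $\langle\eta x,x\rangle=(\operatorname{Re}\eta)|x|^2$.

Let $e_1,e_2,\omega_1,\omega_2$ be as in (3.8). Since $\sin^2\omega_1+\sin^2\omega_2<1$, there are orthonormal $\zeta_1,\zeta_2$ with $\operatorname{Re}\zeta_j=\sin\omega_j$. Write $\zeta_j=\sin\omega_j+n_j\cos\omega_j$, where $n_j$ is a purely imaginary unit quaternion. With $r',c'$ as in Remark 3.1, put
$$\eta=r-r'n_1,\qquad f=c-c'n_2,\qquad m=e_1\zeta_1+e_2\zeta_2.$$
Then $|\eta|=s$, $|f|=L$ and $|m|\le\mu$. By the definition of $\omega$, we also have $\langle\eta,\zeta_1\rangle=e_1$ and $\langle f,\zeta_2\rangle=\kappa+e_2/\rho$. Hence the quaternions
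$$P=1-\lambda(\eta-m),\qquad Q=1-\nu(f-\kappa\zeta_2-m/\rho)$$
satisfy $\langle P,\zeta_1\rangle=\sin\omega_1$ and $\langle Q,\zeta_2\rangle=\sin\omega_2$. Testing $P\pm Q$ against the unit vectors $(\zeta_1\sin\omega_1\pm\zeta_2\sin\omega_2)/\theta_*$, we get
$$\Theta:=\tfrac12(|P+Q|+|P-Q|)\ge\theta_*.$$

Choose a unit quaternion $\chi$ with $|P+Q+\chi(Q-P)|=2\Theta$. The map $x\mapsto\frac12(1+\chi)x$ is firmly nonexpansive. By Minty's theorem [1, Corollary 23.9], it is the resolvent of index $\tau=\nu/\lambda$ of a maximal monotone operator $A$. Define
$$Gx=\eta x,\qquad Mx=fx,\qquad Sx=-h\zeta_2x,\qquad Tx=-d\zeta_2x,$$
$$N(u,w,z)=u+\beta w+\gamma z,\qquad A_x(y)=A(y-mx)-mx/\rho.$$
Since $J^x_\rho\zeta=mx+(I+\rho A)^{-1}\zeta$, assumptions (A1)–(A4) hold. The point $0$ is a solution, and it is unique by Theorem 3.2. Furthermore,
$$J^x_\tau\zeta=mx+\tfrac12(1+\chi)(\zeta-mx+\tau mx/\rho).$$
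Substitution into (2.6) gives
$$x_{n+1}=Px_n+\tfrac12(1+\chi)(Q-P)x_n=\tfrac12\big[P+Q+\chi(Q-P)\big]x_n.$$
Therefore $|x_n|=\Theta^n|x_0|\ge\theta_*^n|x_0|$. $\square$

REMARK 4.2. The operators $A_x$ in Theorem 4.2 need not be subdifferentials, and the theorem concerns Algorithm 2.1 only.

REMARK 4.3. Convexity cannot be dropped from (A2). In $H=\mathbb C$, put $\psi(t)=\frac15\min\{1,(2t-1)_+\}$ and
$$\Gamma x=\{\zeta:|\zeta|=1,\ \angle(\zeta,-x)\ge\psi(|x|)\},\qquad Mx=x+\Gamma x,$$
where $\Gamma x$ is the whole unit circle for $|x|\le1/2$.

On $|x|\ge1/2$, the direction of $x$ and the angle $\psi(|x|)$ vary with speeds at most $2$ and $2/5$. So $\Gamma$ is $12/5$-Lipschitz and $M$ is $4$-Lipschitz. For a unit vector $\xi$,
$$\max_{\zeta\in\Gamma x}\langle\zeta,\xi\rangle=\cos\big((\psi(|x|)-\angle(\xi,-x))_+\big),$$
and this function of $x$ is $12/25$-Lipschitz. Taking $\xi=(x'-x)/|x'-x|$ shows that $M$ is relaxed $\frac12$-strongly monotone.

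With $G=I$, $A_x=0$ and $N(u,w,z)=u$, we have $\Omega=\arccos(1/8)<\pi/2$. However, $0\in Mx$ would require $|x|=1$ and $0=\angle(-x,-x)\ge1/5$. So there is no solution.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, 2017.

[2] W.-J. Beyn and J. Rieger, *A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions*, arXiv:1308.3639.

[3] T. Donchev, *Properties of one-sided Lipschitz multivalued maps*, Nonlinear Anal. **49** (2002), 13–20.

[4] T. Donchev and P. Georgiev, *Relaxed submonotone mappings*, Abstr. Appl. Anal. **2003** (2003), 19–31.

[5] K. Gustafson, *The angle of an operator and positive operator products*, Bull. Amer. Math. Soc. **74** (1968), 488–492.

[6] L. W. Liu and Y. Q. Li, *On generalized set-valued variational inclusions*, J. Math. Anal. Appl. **261** (2001), 231–240.

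[7] S. B. Nadler, Jr., *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969), 475–488.

[8] Yu. Nesterov and L. Scrimali, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. **31** (2011), 1383–1396.

[9] M. A. Noor, K. I. Noor and T. M. Rassias, *Set-valued resolvent equations and mixed variational inequalities*, J. Math. Anal. Appl. **220** (1998), 741–759.

[10] J.-S. Pang and J.-C. Yao, *On a generalization of a normal map and equation*, SIAM J. Control Optim. **33** (1995), 168–184.

[11] J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380.

[12] E. K. Ryu, R. Hannah and W. Yin, *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program. **194** (2022), 569–619.

[13] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

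[14] G. Smith and A. Jalilzadeh, *Residual feedback for transformed-state equilibrium seeking via general variational inequalities*, arXiv:2609.36286.

[15] G. Wachsmuth, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, arXiv:1909.02934.

[16] G. Wachsmuth, *From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability*, arXiv:2109.13569.

[17] Y. Zhao, Z. Liu and S. M. Kang, *On the generalized set-valued mixed variational inequalities*, Commun. Korean Math. Soc. **18** (2003).
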